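# A cube-root law limits the benefit of practice in linear networks with bounded gates

Claude

*Autonomous unpublished manuscript*

## Abstract

People switch between tasks faster as they practice them. Sandbrink et al. (2024) found the same effect in a linear network whose weights and regularized gates follow one gradient flow. Here we determine how far this effect can be pushed. On a cyclic curriculum, with any continuous gate regularizer and bounded gates, the loss accumulated by time $T$ is $\Omega(T^{1/3})$. This holds for any number of paths, time constants and initialization.

For two tasks of equal norm, an absolute-value penalty attains the bound, including the exact constant in its limit superior. It does so from an explicit set of initial states, and from almost all initial weights after a finite warm-up. For the same tasks, smooth regularizers without inequality constraints cannot beat $T^{1/2}$. The hard-constraint form of the original regularizer, started from specialized weights, gives $\Theta(T)$.

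For any number of orthonormal tasks and large aligned initial weights, a linear activity cost attains $T^{1/3}$ while keeping one path per task. In that setting, one extra trainable gain per path lowers the optimal rate to $\log T$, and two make the total loss over infinitely many switches finite.

## 1 Introduction

Changing tasks has a cost, and in humans this cost falls with practice (Steyvers et al., 2019). Practice curves are often described by power laws (Newell and Rosenbloom, 1981). A mechanistic model of task switching should therefore tell us how quickly, and for how long, switching can improve.

The Neural Task Abstraction (NTA) model of Sandbrink et al. (2024) is simple enough to make this question precise. It sums several linear paths, each multiplied by a scalar gate, and receives no task labels. When the gates are fast, nonnegative and bounded, the paths specialize and switching accelerates. The analysis in that work describes how specialization arises and how it survives a switch. It gives no long-run rate of improvement, and it leaves open what a different regularizer could achieve.

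We study the cumulative task loss $\mathcal E(T)$ and optimize over the regularizer. Our contributions are the following.

- We **prove a lower bound of order $T^{1/3}$**, with an explicit constant, for every continuous regularizer of bounded gates (Theorem 1).
- We **attain that constant for two tasks of equal norm**, under an explicit condition on the initial state (Theorem 2).
- We **show that nonsmoothness is necessary** when the mean teacher is orthogonal to the differences between teachers. Smooth regularizers then incur $\Omega(T^{1/2})$, which is tight (Theorem 3, Proposition 4).
- We **find the optimal rate at every depth**: $T^{1/3}$, then $\log T$, then a constant. The lower bounds cover homogeneous nonlinear networks. The matching examples use orthonormal tasks and large aligned initial weights (Theorems 5 and 6).

## 2 Related work

The closest work is Sandbrink et al. (2024), which builds on the theory of linear and gated linear networks (Saxe et al., 2014, 2022). They observed that larger weights make the gates respond faster. They also derived a quantity that is conserved during a symmetric switch, and our monotone quantity $Q$ extends it. Carrasco-Davis et al. (2023) found numerically that optimized gain control enlarges the weights and thereby makes switching cheaper. In sparse coding, it is well known that an activity penalty inflates an unnormalized dictionary (Olshausen and Field, 1997). Our constructions use that inflation deliberately.

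Seroussi et al. (2023) bound training time by comparing distance travelled with dissipated loss, and we apply this idea to each switch. Leroy et al. (2026) give a speed limit for ReLU networks on a level set of the conserved layer balance. In our setting the regularizer changes the balance, and the problem is to bound the loss that this change requires. Skriloff (2026) bounds forgetting on periodic orbits under alternating tasks. We know of no earlier bound on the rate of improvement that holds across regularizers.

We also use Euler's identity to control norm growth (as in Lyu and Li, 2020) and the end-to-end dynamics of balanced linear networks (Arora et al., 2018).

## 3 Approach

### 3.1 Setting

We flatten matrices into vectors and write $|\cdot|$ for the Euclidean or Frobenius norm. There are $M\ge2$ teachers $y^{\star1},\dots,y^{\star M}\in\mathbb R^d$ with mean $\bar y$, presented cyclically. Block $k\ge0$ is $I_k=[t_k,t_{k+1})$, where $t_k=k\tau_B$. Its teacher is $y_k^\star$, and we assume $\Delta_k=y_k^\star-y_{k-1}^\star\ne0$.

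For white inputs, a student $y$ has task loss $\frac12|\varepsilon|^2$, where $\varepsilon=y^\star-y$. Define

$$\mathcal E(T)=\int_0^T\tfrac12|\varepsilon|^2dt,\qquad E_k=\int_{I_k}\tfrac12|\varepsilon|^2dt .$$

### 3.2 Model

The student is $y=Wc=\sum_{p=1}^Pc^pw^p$. With a gate regularizer $R$, the gradient flow of $\mathcal L=\frac12|\varepsilon|^2+R(c)$ is

$$\tau_w\dot W=\varepsilon c^\top,\qquad \tau_c\dot c=W^\top\varepsilon-\xi,\qquad \xi\in\partial R(c).\tag{1}$$

Hard constraints are represented by $R=+\infty$. Solutions are locally absolutely continuous. We require them to satisfy the usual energy inequality for $s<t$ in the same block:

$$\mathcal L(t)+\int_s^t\mathcal D\le\mathcal L(s),\qquad \mathcal D=\tau_c|\dot c|^2+\tau_w|\dot W|^2.\tag{2}$$

The chain rule gives (2), with equality, when $R$ is $C^1$, convex and lower semicontinuous (Brézis, 1973), or locally Lipschitz and semialgebraic (Davis et al., 2020). The last class contains the regularizers of Sandbrink et al. Our constructions use nonnegative convex $R$, for which (1) has a unique global solution.

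A **bounded run** is a solution whose gates stay in a compact set on which $R$ is finite and continuous. The weights need not be bounded.

## 4 No regularizer of bounded gates beats a cube-root law

The curriculum enters our bound through

$$\Sigma=\frac1M\sum_{k=1}^M\Delta_k\Delta_k^\top,\qquad \sigma=\operatorname{tr}\Sigma,\qquad \nu^2=\frac1M\sum_{k=1}^M|\Sigma y_k^\star|^2 .$$

Both $\sigma$ and $\nu$ are positive, since $\Sigma\Delta_1\neq0$.

**Theorem 1.** *Every bounded run satisfies*

$$\limsup_{T\to\infty}\frac{\mathcal E(T)}{T^{1/3}}\ge C_\star:=\frac92\left(\frac{\sigma^2\tau_c\tau_w}{12\,\nu\,\tau_B}\right)^{2/3},\qquad \liminf_{T\to\infty}\frac{\mathcal E(T)}{T^{1/3}}\ge12^{-1/3}C_\star .$$

*If the weights are also bounded, then $\mathcal E(T)=\Omega(T)$.*

A heuristic explains the exponent. Let $G$ be the squared size of the weights in the directions that distinguish the tasks. A switch supplies a bounded amount of energy, which forces a loss of order $1/G$. The weights grow only in response to error, and growth at rate $\dot G$ costs order $\dot G^2$ per unit time. If $G\sim t^\gamma$, the two costs are $t^{-\gamma}$ and $t^{2\gamma-2}$, which balance at $\gamma=2/3$.

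The proof must also handle regularizers that store energy between blocks or move the gates before a switch. Appendix A.1 shows that neither helps.

The constant depends on $\tau_c$ and $\tau_w$ only through their product. Their ratio, which is central to the early dynamics studied by Sandbrink et al., does not affect the long-run limit.

## 5 Mechanisms of optimal practice

### 5.1 A kink in the regularizer attains the limit

Take $M=P=2$ and teachers of equal norm. Write them as $\bar y\pm ae$, with $a>0$, $|e|=1$ and $\bar y\perp e$. Then $\sigma=4a^2$ and $\nu=4a^3$, so

$$C_\star=\frac92\left(\frac{a\tau_c\tau_w}{3\tau_B}\right)^{2/3}.$$

Constrain the gates to the simplex $c\ge0$, $c^1+c^2=1$. This is the $L^1$ regularizer of Sandbrink et al. at infinite strength. Put

$$z=\frac{c^1-c^2}{\sqrt2},\qquad u=\frac{w^1-w^2}{\sqrt2},\qquad b=\bar y-\frac{w^1+w^2}2 .$$

Subscripts $e$ and $\perp$ denote components along and orthogonal to $e$. Define

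$$Q=\tau_w\left(u_e^2-2|b_\perp|^2\right)-\tau_cz^2,\qquad \lambda_\star=a\sqrt{\tau_c/\tau_B}.$$

**Theorem 2.** *In this setting let $R=\lambda|z|$ on the simplex, with $\lambda=r\lambda_\star>0$. If $Q(0)>\tau_w\lambda^2/a^2$, then*

$$\limsup_{T\to\infty}\frac{\mathcal E(T)}{T^{1/3}}\le\frac{2+r^2}{3r^{2/3}}\,C_\star .$$

*For $\lambda=\lambda_\star$, the limit superior equals $C_\star$.*

*From $c(0)=(\frac12,\frac12)$ and any weights with $u_e(0)\ne0$, the hypothesis for $\lambda_\star$ can be reached in finite time by first using two other values of $\lambda$. These values and their durations depend on the initial weights and the tasks.*

For orthonormal teachers and the specialized state $w^p=y^{\star p}$, the hypothesis for $\lambda_\star$ holds whenever $\tau_c/\tau_B+\tau_c/(2\tau_w)<1$. The time constants of the main simulation of Sandbrink et al. give about $0.04$.

The penalty keeps the output slightly short of its target. The remaining error pushes the two students apart, which shortens the next switch.

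### 5.2 Smooth regularizers are polynomially slower

**Theorem 3.** *Suppose $\bar y$ is orthogonal to every $\Delta_k$, as it is for orthonormal teachers or two teachers of equal norm. Let the gates range over an affine subspace of $\mathbb R^P$, possibly the whole space, on which $R$ has a locally Lipschitz gradient. Then every bounded run has $\mathcal E(T)=\Omega(T^{1/2})$.*

As the weights grow, the gate values for different tasks approach each other. A smooth regularizer then exerts nearly the same force in every task, and its effects nearly cancel over a cycle. A kink or an active nonnegativity constraint can prevent this cancellation.

**Proposition 4.** *In the setting of Section 5.1, start from $w^p=y^{\star p}$ and assume $\tau_c<4a^2\tau_w$. The simplex constraint alone gives $\mathcal E(T)=\Theta(T)$. Adding $\lambda z^2/2$, for any $\lambda>0$, gives $\mathcal E(T)=\Theta(T^{1/2})$.*

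## 6 Task abstractions attain the optimal rate at every depth

### 6.1 Lower bounds for deep and nonlinear networks

Now let $y=f(\theta,c)$ and the teachers lie in a Hilbert space, such as $L^2$ of the input distribution. Assume that $f$ is locally Lipschitz and that $f(r\theta,c)=r^Lf(\theta,c)$ for $r>0$. We call $L$ the depth. Bounded runs are defined as before, with $\theta$ in place of $W$, following the Clarke subgradient flow of the task loss.

This class contains bias-free ReLU networks with multiplicative gates. It also contains the fully connected network of Sandbrink et al., with $L=1$ and the second layer as $c$.

**Theorem 5.** *Every bounded run has $\mathcal E(T)=\Omega(T^{1/3})$ if $L=1$, and $\mathcal E(T)=\Omega(\log T)$ if $L=2$.*

### 6.2 A linear activity cost keeps one path per task

In Theorem 2 both gates tend to $\frac12$, and tasks are encoded in their small difference. The optimal rate is also compatible with selective gates.

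Take $P=M$ paths $w^p=\alpha_1^p\cdots\alpha_{L-1}^pv^p$, with trainable scalar gains $\alpha_i^p$ and weights $v^p\in\mathbb R^d$. The case $L=1$ is model (1). Let $R=\lambda\sum_pc^p$ on $c\ge0$.

**Theorem 6.** *Let the teachers be orthonormal. Fix an integer $L\ge1$ and $\lambda,\tau_c,\tau_w,\tau_B>0$. Start from $c=0$, $\alpha_i^p=|v^p|$ and $|w^p-g_0y^{\star p}|\le\lambda/8$, with $g_0$ sufficiently large. Then the run is bounded, and*

$$E_k\le\frac{\tau_c+\lambda^2\tau_B+o(1)}{2\,g(t_k)^2},\qquad g(t)=\left(\frac{(L+2)\lambda t}{M\tau_w}\right)^{L/(L+2)}.$$

*Moreover, $w^p(t)/g(t)\to y^{\star p}$. At the ends of the blocks of task $m$, the vector $g(t)c(t)$ tends to the $m$-th coordinate vector.*

Summing over blocks and applying Theorem 5 gives the following rates for these runs.

| Depth | Loss in block $k$ | Cumulative loss |
|---|---|---|
| $L=1$ | $O(k^{-2/3})$ | $\Theta(T^{1/3})$ |
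| $L=2$ | $O(k^{-1})$ | $\Theta(\log T)$ |
| $L\ge3$ | $O(k^{-2L/(L+2)})$ | $\Theta(1)$ |

For $L=1$ and $\lambda^2=\tau_c/(2\tau_B)$, the leading constant is at most $\frac92\big(M\tau_c\tau_w/(6\tau_B)\big)^{2/3}$. For $M\ge3$ we have $\sigma=2$ and $\nu=\sqrt6/M$, so this equals $(3/2)^{1/3}C_\star$. Selective gates therefore come within 15% of the lower bound for every $M\ge3$.

For $L=1$, rescaling $W$ by $1/g_0$ and $c$ by $g_0$ changes the time constants to $\tau_c/g_0^2$ and $g_0^2\tau_w$. A large $g_0$ thus amounts to starting near the teachers with fast gates and slow weights.

## 7 Relations to practice in humans

In this model, lasting improvement requires error that persists after a switch is complete. At the optimal penalty in Theorem 2, the transient and sustained contributions to the loss bound stand in the ratio two to one. This suggests testing whether residual error late in a block predicts later reductions in switch cost. We have not fitted behavioral data, and the power-law description of individual learners is itself disputed (Heathcote et al., 2000).

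## 8 Conclusions and future work

A change of regularizer lets the NTA model improve indefinitely, and $T^{1/3}$ is the best cumulative loss that bounded gates allow. For the symmetric tasks considered here, reaching it requires a nonsmooth regularizer. Added depth lowers the limit.

All results concern population gradient flow without weight decay. A fixed step size cannot resolve arbitrarily fast switches, so a discrete implementation should follow these laws only over a finite range. Theorem 6 assumes aligned initial weights and does not address their emergence from a small initialization. We leave open the exact constant for $M\ge3$ and the exact rate of the original regularizer at finite strength.

# Appendix

### Overview

Appendix A.1 proves the inequality behind all our lower bounds. Appendices A.2–A.4 apply it to Theorems 1, 3 and 5. Appendices A.5–A.7 analyze the constructions.

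Cycle $n\ge1$ consists of blocks $(n-1)M+1,\dots,nM$. Constants $C$ and $O(\cdot)$ do not depend on time or on the parameter $\eta$ below. Constants $C_\eta$ may depend on $\eta$. Differential relations hold almost everywhere.

## A.1 The cost of a switch

Fix $\eta\in(0,1)$. Write $E_k=A_k+B_k$, where $A_k$ is the loss on $[t_k,t_k+\eta\tau_B]$. Let $D_k=\int_{I_k}\mathcal D$.

An *averaging scheme* is a sequence of finitely supported probability distributions $\pi_1\ge\pi_2\ge\cdots$ on the blocks $k\ge1$, along which $\pi_1\to0$. Write $\langle f\rangle=\sum_k\pi_kf_k$. By summation by parts, $\langle f\rangle\to0$ whenever $f$ has bounded partial sums. In particular, periodic sequences average to their means.

**Lemma A.** *Consider a bounded run, in the sense of Section 3.2 or 6.1. Suppose $(\Delta_k\cdot\dot y)^2\le\Gamma_k\mathcal D$ on $I_k$, with $\Gamma_k\ge0$. Along any averaging scheme with $\langle E\rangle\to0$,*

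$$\liminf\ \langle\omega A\rangle\,\langle\Gamma/\omega\rangle\ge\sigma^2/4 .$$

*Here the $\omega_k$ are any positive numbers, and they may vary along the scheme.*

*Proof.* Let $\rho_k=\sup\{|\varepsilon(t)|:t_k+\eta\tau_B\le t<t_{k+1}\}$. We first show that $\langle\rho_k^2\rangle\to0$.

Given $\delta>0$, uniform continuity gives $\Lambda>0$ such that $R(c)-R(c')\le\delta+\Lambda|c-c'|^2$ on the compact gate set. Put $h=\min(\eta\tau_B,\tau_c/\Lambda)$. For $s\le t\le s+h$ in one block, Cauchy–Schwarz gives $\Lambda|c(t)-c(s)|^2\le\int_s^t\mathcal D$. Hence (2) implies

$$\tfrac12|\varepsilon(t)|^2\le\tfrac12|\varepsilon(s)|^2+\delta .$$

Averaging over $s\in[t-h,t]$ gives $\frac12\rho_k^2\le\delta+E_k/h$. As $\delta$ is arbitrary, $\langle\rho_k^2\rangle\to0$. Also $\langle\rho_{k-1}^2\rangle\le\pi_1\rho_0^2+\langle\rho_k^2\rangle\to0$.

Since $|\varepsilon(t_k)-\Delta_k|\le\rho_{k-1}$, inequality (2) gives

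$$D_k\le\tfrac12(|\Delta_k|+\rho_{k-1})^2+R(c(t_k))-R(c(t_{k+1})).$$

The differences of $R$ have bounded partial sums, so $\limsup\langle D\rangle\le\sigma/2$.

Let $\phi=\Delta_k\cdot\varepsilon/|\Delta_k|$ and $q_k=\big(|\Delta_k|^2-2|\Delta_k|\rho_{k-1}-\rho_k^2\big)_+$. Then $\langle q\rangle\to\sigma$. Comparing $\phi^2$ at the two ends of the initial window gives

$$q_k\le2\int_{t_k}^{t_k+\eta\tau_B}|\phi\dot\phi|\le\frac{\sqrt{8A_k\Gamma_kD_k}}{|\Delta_k|}.$$

As $q_k\le|\Delta_k|^2$, we get $q_k^3\le8A_k\Gamma_kD_k$. Hölder's inequality yields $\langle q\rangle^3\le8\langle\omega A\rangle\langle\Gamma/\omega\rangle\langle D\rangle$, which proves the lemma. ∎

## A.2 The cost of growing the weights (Theorem 1)

Since $\dot y=W\dot c+\dot Wc$ and $c$ is bounded, we may take $\Gamma_k=\sup_{I_k}|W^\top\Delta_k|^2/\tau_c+C$.

Let $G=\operatorname{tr}(W^\top\Sigma W)$. Write $G_n$ for its value at the start of cycle $n$ and $F_n$ for the loss in that cycle. A bar denotes the mean over the blocks of a cycle. By (1), $W$ moves by $O(\sqrt{F_n})$ during cycle $n$. Therefore

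$$\bar\Gamma_n\le(1+\eta)G_n/\tau_c+C_\eta(1+F_n).\tag{3}$$

Also $\tau_w\dot G=2\varepsilon^\top\Sigma(y^\star-\varepsilon)\le2|\varepsilon||\Sigma y^\star|$. Integrating over the two parts of each block gives

$$G_n\le G_1+M\sum_{i<n}\bar x_i,\qquad x_k=\frac{2\sqrt{2\tau_B}}{\tau_w}|\Sigma y_k^\star|\left(\sqrt{\eta A_k}+\sqrt{B_k}\right).\tag{4}$$

**A common estimate.** Regard $G_n$ and $F_n$ as functions of the block. Suppose that $\pi$ and $\omega$ are constant on cycles and that, for each $\eta$,

$$\langle E\rangle\to0,\quad\Big\langle\frac{1+F}\omega\Big\rangle\to0,\quad\limsup\langle\omega E\rangle\le S,\quad\Big\langle\frac G\omega\Big\rangle\le\kappa\langle\sqrt\omega\,x\rangle+o(1).\tag{5}$$

Pass to a subsequence on which $\langle\omega A\rangle\to\alpha$ and $\langle\omega B\rangle\to\beta$, so that $\alpha+\beta\le S$. Lemma A, (3), (5) and Cauchy–Schwarz give

$$\frac{\sigma^2}4\le(1+\eta)\frac{2\kappa\nu\sqrt{2\tau_B}}{\tau_c\tau_w}\,\alpha\left(\sqrt{\eta\alpha}+\sqrt\beta\right).$$

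Use $\alpha\le S$ and $\alpha\sqrt\beta\le2(S/3)^{3/2}$, then let $\eta\to0$. This yields

$$S\ge3\left(\frac{\sigma^2\tau_c\tau_w}{16\kappa\nu\sqrt{2\tau_B}}\right)^{2/3}=\frac{\tau_B^{1/3}}3\left(\frac3{2\kappa}\right)^{2/3}C_\star .\tag{6}$$

**The limit superior.** Suppose $K=\limsup\mathcal E(T)/T^{1/3}$ is finite. Give cycle $n\le N$ total weight $1/(nH_N)$, where $H_N=\sum_{n\le N}1/n$. Put $\omega=(Mn)^{2/3}$ on cycle $n$.

Summation by parts gives $\sum F_n/n<\infty$ and

$$\sum_{n\le N}n^{-1/3}F_n\le\tfrac13(K+o(1))(M\tau_B)^{1/3}\log N .$$

The first three conditions in (5) follow, with $S=K\tau_B^{1/3}/3$. The fourth holds with $\kappa=3/2$, by (4) and $\sum_{n>i}n^{-5/3}\le\frac32i^{-2/3}$. Now (6) gives $K\ge C_\star$.

**The limit inferior.** Suppose $K=\liminf\mathcal E(T)/T^{1/3}$ is finite. Use uniform weights on the first $N$ cycles, along a sequence of $N$ realizing this limit. Put $\omega=(MN)^{2/3}$. Then (5) holds with $S=K\tau_B^{1/3}$ and $\kappa=1$. So (6) gives $K\ge12^{-1/3}C_\star$.

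**Bounded weights.** If $\mathcal E(T)/T\to0$ along a sequence, the corresponding uniform scheme has $\langle A\rangle\le\langle E\rangle\to0$. Bounded weights make $\Gamma$ bounded, which contradicts Lemma A. ∎

## A.3 Smooth regularizers (Theorem 3)

We show that $G$ grows at most in proportion to the cumulative loss. For any $v$ parallel to the affine subspace, (1) gives

$$v\cdot(\tau_c\dot c+\nabla R(c))=Wv\cdot\varepsilon .\tag{7}$$

The gradient $\nabla R$ is Lipschitz on the convex hull of the compact gate set.

Let $\eta\le1/4$. Choose $s_k$ in the first $\eta$-fraction of block $k$ and $s_k'$ in the last, with $|\varepsilon|^2\le2E_k/(\eta\tau_B)$ at both times. Put $d_k=\int_{s_k}^{s_k'}\mathcal D$. Choose $m_k$ in the middle half of the block with

$$|\varepsilon(m_k)|^2+|\dot c(m_k)|^2\le C(E_k+d_k).$$

Let $J$ consist of cycle $n$ and the preceding block. In this section, put $F=\sum_JE_k$ and $X^2=X_n^2=\sum_J(E_k+d_k)$. The weights vary by $O(\sqrt F)$ on $J$. Thus for $r,s,t\in J$,

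$$W(r)\big(c(t)-c(s)\big)=y^\star(t)-y^\star(s)+\varepsilon(s)-\varepsilon(t)+O(\sqrt F).\tag{8}$$

**Step 1: the gates vary by $O(X)$ on $J$.** For $t\in I_k\subset J$, take $v=c(t)-c(m_k)$. Subtract (7) at time $m_k$ from (7) at time $t$, and use (8). This gives

$$\Big|\frac d{dt}|v|^2\Big|\le C\big(|v|^2+|\varepsilon(t)|^2+X^2\big).$$

Grönwall's inequality, applied forwards and backwards from $m_k$, gives $|v|\le CX$. Continuity of $c$ extends the bound across the $M+1$ blocks of $J$.

**Step 2: movement near a switch.** Take $v=c(t)-c(s)$, where $s\in\{s_k,s_k'\}$ and $t$ lies between $s$ and the nearer end of its block. The same subtraction, together with Step 1, gives

$$\Big|\frac d{dt}|v|^2\Big|\le C\big(X^2+|\varepsilon(t)|^2+F/\eta\big).$$

Integrate over a time of at most $\eta\tau_B$. For each $k$ in cycle $n$, the displacement $j_k=c(s_k)-c(s_{k-1}')$ then satisfies $|j_k|\le C(\sqrt\eta X+\sqrt F)$.

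**Step 3: the energy supplied by a cycle.** Fix one time $m\in J$ among the $m_k$. Step 1, (7) and (8) give

$$\begin{aligned}R(c(s_k))-R(c(s_{k-1}'))&=j_k\cdot\nabla R(c(m))+O(X|j_k|)\\&=\Delta_k\cdot\varepsilon(m)+O\big(X|j_k|+X\sqrt{F/\eta}\big).\end{aligned}$$

The vectors $\Delta_k$ sum to zero over the cycle, and the task loss at $s_k$ is $O(F/\eta)$. Hence

$$\sum_{k\in\text{cycle }n}\big(\mathcal L(s_k)-\mathcal L(s_{k-1}')\big)\le C\sqrt\eta\,X_n^2+C_\eta F .$$

By (2), $d_k\le\mathcal L(s_k)-\mathcal L(s_k')$. Sum over $n\le N$, and let $\mathcal E_N$ be the loss up to the end of cycle $N$. Each block lies in at most two of the sets $J$, and $\mathcal L$ is bounded below. We obtain

$$\sum_{n\le N}X_n^2\le C\sqrt\eta\sum_{n\le N}X_n^2+C_\eta(1+\mathcal E_N).$$

Fix $\eta$ with $C\sqrt\eta\le\frac12$. Then $\sum_{n\le N}X_n^2=O(1+\mathcal E_N)$.

**Step 4: weight growth.** Let $\Pi$ project onto the span of the $\Delta_k$. By hypothesis, $\Pi y^\star=y^\star-\bar y$. Therefore

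$$\tau_w\frac d{dt}|\Pi W|^2=2\varepsilon\cdot\Pi y\le2\varepsilon\cdot(y^\star-\bar y).$$

Let $\hat c$ be the time average of $c$ over cycle $n$. Averaging (8) over $s$ gives $y^\star-\bar y=W(c-\hat c)+O(|\varepsilon|+\sqrt F)$. Integrate over the cycle, using (7) and $\int(c-\hat c)=0$:

$$\int\varepsilon\cdot(y^\star-\bar y)=\int(c-\hat c)\cdot\big(\tau_c\dot c+\nabla R(c)-\nabla R(\hat c)\big)+O(F)=O(X_n^2).$$

The last equality uses Step 1 and the fact that the $\dot c$ term is an exact derivative.

Since $G\le\sigma|\Pi W|^2$, Step 3 gives $G_n=O(1+\mathcal E_N)$ for $n\le N$. By (3), the uniform scheme has $\langle A\rangle\langle\Gamma\rangle=O(\mathcal E_N(1+\mathcal E_N)/N)$. If $\mathcal E_N=o(\sqrt N)$ along a subsequence, this contradicts Lemma A. ∎

## A.4 Homogeneous networks (Theorem 5)

Wherever the task loss is differentiable in $\theta$, homogeneity shows that its gradient has inner product $-L\,\varepsilon\cdot y$ with $\theta$. This identity passes to limits and convex combinations, and hence to Clarke subgradients. Thus

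$$\tau_w\frac d{dt}|\theta|^2=2L\,\varepsilon\cdot y\le2L|y^\star||\varepsilon|.$$

Homogeneity and local Lipschitz continuity give $|\dot y|^2\le C(1+|\theta|^2)^L\mathcal D$. We may therefore take

$$\Gamma_k=C\Big(1+\sum_{i=1}^k\sqrt{E_i}\Big)^L .$$

Write $S_N=\sum_{k=1}^NE_k$.

For $L=1$, uniform weights on $k\le N$ give $\langle A\rangle\langle\Gamma\rangle\le CS_N(1+\sqrt{NS_N})/N$. Lemma A rules out $S_N=o(N^{1/3})$ along any subsequence.

For $L=2$, take $\pi_k=1/(kH_N)$ for $k\le N$, and $\omega_k=k$. Both $\langle E\rangle$ and $\langle\omega A\rangle$ are at most $S_N/H_N$. Hardy's inequality, $\sum_k\big(\frac1k\sum_{i\le k}a_i\big)^2\le4\sum_ka_k^2$, gives $\langle\Gamma/\omega\rangle\le C(1+S_N)/H_N$. Lemma A rules out $S_N=o(\log N)$ along any subsequence. ∎

## A.5 The optimal regularizer for two tasks (Theorem 2)

Let $s(t)=\pm1$ indicate the task. The dynamics are

$$\varepsilon=sae+b-zu,\qquad\tau_w\dot b=-\varepsilon/2,\qquad\tau_w\dot u=z\varepsilon,\qquad\tau_c\dot z=u_e\varepsilon_e+\chi-\xi,$$

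where $\chi=u_\perp\cdot\varepsilon_\perp$. The scalar force $\xi$ lies in $\lambda\,\partial|z|$ plus the normal cone of $[-1/\sqrt2,1/\sqrt2]$. Direct differentiation gives

$$\tau_w\frac d{dt}\Big(|b_\perp|^2+\tfrac12|u_\perp|^2\Big)=-|\varepsilon_\perp|^2,\qquad\dot Q=2|\varepsilon_\perp|^2+2z\xi\ge2\lambda|z|.\tag{9}$$

**Step 0: preliminary bounds.** On the simplex, $|c|^2\ge\frac12$ and $0\le R\le\lambda$. Hence $\dot{\mathcal L}\le-(\mathcal L-\lambda)/\tau_w$ within blocks. A switch raises $\sqrt{\mathcal L}$ by at most $\sqrt2a$. It follows that $\mathcal L$, $\varepsilon$ and $D_k$ are bounded, so $z$, $u$ and $b$ are uniformly continuous.

By (9), $u_\perp$ and $b_\perp$ are bounded and $\int_0^\infty|\varepsilon_\perp|^2<\infty$. Uniform continuity then gives $\varepsilon_\perp\to0$ and $\chi\to0$.

**Step 1: $Q\to\infty$.** Suppose $Q$ is bounded. Then $\int|z|<\infty$, so $z\to0$ and $u$ converges. The hypothesis on $Q(0)$ gives $|u_e(\infty)|>\lambda/a$.

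Now $2\tau_w\dot b_e=-(sa+b_e)+o(1)$. Thus $b_e$ approaches the periodic solution of the unperturbed equation. That solution has $sb_e=a\tanh(\tau_B/(4\tau_w))>0$ at the start of every block. Every late block therefore begins with an interval of fixed length on which $s\varepsilon_e\ge a$.

On that interval, $\dot z$ has constant sign and $\tau_c|\dot z|\ge a|u_e|-\lambda-o(1)$, which is bounded away from zero. This contradicts $z\to0$.

Hence $\tau_wu_e^2\sim Q\to\infty$. Exchanging the paths if necessary, assume $u_e\to+\infty$.

**Step 2: $\limsup|b_e|\le a$.** At late times define

$$\Phi=2\tau_wb_e+\sqrt{\tau_c\tau_w}\,\operatorname{artanh}\Big(\sqrt{\tau_c/\tau_w}\;z/u_e\Big).$$

The second term tends to zero. Differentiation gives

$$\dot\Phi=-\frac{u_e(\xi-\chi)}{u_e^2-(\tau_c/\tau_w)z^2}.\tag{10}$$

Fix $\gamma>0$ and consider a late interval on which $b_e\ge a+\gamma$. Whenever $z\le\gamma/(2u_e)$ on this interval,

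$$\tau_c\dot z\ge\gamma u_e/2-\lambda-o(1),$$

and the right side tends to infinity. So $z>0$ throughout the interval, except on an initial piece of length $o(1)$. On that piece $b_e$ changes by $o(1)$. On the remainder, $\xi\ge\lambda$ and $\dot\Phi\le-\lambda/(2u_e)$.

Since $u_e=O(t)$, the integral of $1/u_e$ diverges, so the interval is finite. On it, $b_e$ exceeds its starting value by at most $o(1)$. Therefore $\limsup b_e\le a+\gamma$. The lower bound is symmetric, and $\gamma$ is arbitrary.

**Step 3: loss and growth.** The product $zu_e=sa+b_e-\varepsilon_e$ is bounded. So $z\to0$, and eventually $|\xi|\le\lambda$. Within a block,

$$\dot\varepsilon_e=-\left(\frac{u_e^2}{\tau_c}+\frac{1/2+z^2}{\tau_w}\right)\varepsilon_e+\frac{u_e(\xi-\chi)}{\tau_c}.$$

Put $U=u_e(t_k)$. Over two blocks $u_e=U+O(1)$. For $0\le t<\tau_B$ it follows that

$$|\varepsilon_e(t_k+t)|\le|\varepsilon_e(t_k)|\exp\big(-(1-o(1))U^2t/\tau_c\big)+\frac{\lambda+o(1)}U .$$

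The error at the end of a block tends to zero, so $|\varepsilon_e(t_k)|\to2a$. Consequently

$$\int_{I_k}\tfrac12\varepsilon_e^2\le\frac{a^2\tau_c+\lambda^2\tau_B/2+o(1)}{U^2}.\tag{11}$$

Over two consecutive blocks, $\int|\varepsilon_e|=o(1)$ and $b_e$ changes by $o(1)$. Thus $\int szu_e=2a\tau_B+o(1)$. By (9), $Q$ gains at least $(4a\lambda\tau_B-o(1))/U$, and $Q^{3/2}$ gains at least $6a\lambda\tau_B\sqrt{\tau_w}-o(1)$. Summing gives

$$u_e(t)^3\ge(3a\lambda/\tau_w-o(1))\,t .$$

Insert this in (11). The orthogonal error contributes only a finite total, so

$$\limsup\frac{\mathcal E(T)}{T^{1/3}}\le3\left(\lambda_\star^2+\frac{\lambda^2}2\right)\left(\frac{\tau_w}{3a\lambda}\right)^{2/3}=\frac{2+r^2}{3r^{2/3}}C_\star .$$

For $r=1$, Theorem 1 gives equality.

**Step 4: the warm-up.** First choose $\lambda\ge|u(0)|(|b(0)|+2a)$. The solution then has $z\equiv0$, because along it $|b|\le|b(0)|+a$ and hence $|u\cdot\varepsilon|\le\lambda$. Thus $u$ is constant and $b_\perp$ decays exponentially, so $Q$ becomes positive.

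Next choose $\lambda>0$ with $\tau_w\lambda^2/a^2<Q$. By Step 1, $Q$ eventually exceeds $\tau_w\lambda_\star^2/a^2$, and we change to $\lambda_\star$. Both changes can be made at block boundaries. ∎

## A.6 Flat and quadratic regularizers (Proposition 4)

Initially $u_\perp=b_\perp=0$ and $Q\ge2a^2\tau_w-\tau_c/2>0$. The identities in (9) and (10) remain valid, as does Step 0. In particular, the orthogonal components stay zero, $\chi=0$, and $Q$ is nondecreasing.

**The simplex alone.** Suppose $Q\to\infty$, and take $u_e\to+\infty$. The force $\xi$ is nonzero only at $z=\pm1/\sqrt2$, where it has the sign of $z$. Since $b_e=zu_e+O(1)$, at late times $\Phi$ has the same sign there. By (10), $|\Phi|$ is eventually nonincreasing.

Hence $b_e$ is bounded and $z\to0$. Then eventually $\xi=0$ and $Q$ is constant, a contradiction. So $Q$, $u_e$ and $b_e$ are bounded. Theorem 1 gives $\mathcal E=\Omega(T)$, and bounded error gives $\mathcal E=O(T)$.

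**The quadratic penalty.** Now $\dot Q\ge2\lambda z^2$. If $Q$ were bounded, then $z\to0$, $\xi\to0$ and $u_e^2\to Q(\infty)/\tau_w>0$. This gives the contradiction of Step 1. So we may take $u_e\to+\infty$.

In Step 2 we still have $\xi\le\lambda$ for $z<1/\sqrt2$, and $\dot\Phi\le0$ for $z>0$. These facts and their mirror images show that $b_e$ is bounded. Step 3 then gives $z\to0$, $E_k=O(U^{-2})$, and $\int|z|=\Omega(1/U)$ over two blocks.

Thus $Q$ gains $\Omega(U^{-2})$ per cycle. This gives $u_e^4=\Omega(t)$ and $\mathcal E=O(\sqrt T)$. The inequality constraints are eventually inactive, so Theorem 3 gives the matching lower bound. ∎

## A.7 Selective gates at every depth (Theorem 6)

The differences $(\alpha_i^p)^2-|v^p|^2$ are conserved. So $\alpha_i^p=|v^p|=|w^p|^{1/L}$ as long as $w^p\ne0$. With $\hat w=w/|w|$, the chain rule gives

$$\tau_w\dot w^p=c^p|w^p|^{2-2/L}\left(I+(L-1)\hat w^p\hat w^{p\top}\right)\varepsilon .\tag{12}$$

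Write $w^p=g_py^{\star p}+r_p$ with $r_p\perp y^{\star p}$.

**One block.** Let block $k$ present task $m$. At its start, put $W_0=W$ and $g=g_m$, and suppose that

$$|r_p|\le\lambda/4,\qquad\tfrac12\le g_p/g_q\le2\quad\text{for all }p,q,\qquad g|c|\le3.\tag{13}$$

The following estimates are uniform over (13) as $g\to\infty$, with constants independent of $g_0$.

Let $c^\circ$ have $m$-th coordinate $(g-\lambda)/|w^m|^2$ and all other coordinates zero. Then

$$\varepsilon^\circ:=y^{\star m}-W_0c^\circ=\frac{\lambda y^{\star m}-r_m}g+O(g^{-2}).$$

We have $w^m\cdot\varepsilon^\circ=\lambda$. For $p\ne m$, orthonormality gives $w^p\cdot\varepsilon^\circ\le\lambda/2+O(1/g)<\lambda$. Hence $W_0^\top\varepsilon^\circ\in\partial R(c^\circ)$.

Consider an initial part of the block on which $|W-W_0|\le\mu\le1$. There,

$$\varepsilon=\varepsilon^\circ-W(c-c^\circ)+O(\mu/g).\tag{14}$$

Monotonicity of $\partial R$ gives

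$$\frac{\tau_c}2\frac d{dt}|c-c^\circ|^2\le(c-c^\circ)\cdot(W^\top\varepsilon-W_0^\top\varepsilon^\circ)\le-|W(c-c^\circ)|^2+C\mu|c-c^\circ| .$$

The singular values of $W$ lie between $g_{\min}-C$ and $g_{\max}+C$, where $g_{\min}$ and $g_{\max}$ are the extreme $g_p$ at the start of the block. Therefore

$$|c(t_k+t)-c^\circ|\le|c(t_k)-c^\circ|\exp\big(-(g_{\min}-C)^2t/\tau_c\big)+C\mu/g^2 .\tag{15}$$

Equations (14) and (15) give $|c|=O(1/g)$ and $\int|\varepsilon|=O(1/g)$. By (12), $|W-W_0|=O(g^{-2/L})$. For large $g$ this is less than $1$, so by continuity the estimates hold on the whole block, with $\mu=O(g^{-2/L})$.

It follows that $\int|c-c^\circ|=o(g^{-2})$ and $\int|\varepsilon-\varepsilon^\circ|=o(g^{-1})$. Substituting in (12), the change in $w^p$ over the block is

$$\frac{\tau_B}{\tau_w}g^{-2/L}\left[\delta_{pm}(L\lambda y^{\star m}-r_m)+o(1)\right].\tag{16}$$

At the end of the block, $gc$ is within $o(1)$ of the $m$-th coordinate vector.

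**Many blocks.** Put $\kappa=\tau_B/\tau_w$. By (16), a sequence of $M$ consecutive blocks acts as

$$g_p^{1+2/L}\mapsto g_p^{1+2/L}+\kappa(L+2)\lambda+o(1),\qquad r_p\mapsto r_p-\kappa g_p^{-2/L}(r_p+o(1)).$$

For sufficiently large $g_0$, induction gives $|r_p|\le\lambda/8$ and $g_p/g_q\le3/2$ after every $M$ blocks. In between, these quantities change by $o(1)$. The end-of-block estimate preserves the condition on $c$. So (13) holds at the start of every block, and the gates are bounded.

Summing the first recursion gives $g_p(t)\sim g(t)$, with $g(t)$ as in the theorem. In cycle $n$, the factor $g_p^{-2/L}$ has order $n^{-2/(L+2)}$. Its sum diverges, so the second recursion gives $r_p\to0$. This proves the claims about the weights and gates.

Finally, $g|c(t_k)-c^\circ|\to\sqrt2$. By (14) and (15),

$$|\varepsilon(t_k+t)|\le(\sqrt2+o(1))\exp\big(-(1-o(1))g^2t/\tau_c\big)+\frac{\lambda+o(1)}g .$$

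Squaring and integrating gives $E_k\le(\tau_c+\lambda^2\tau_B+o(1))/(2g^2)$. ∎
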